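# Robust Portfolio Control with Execution Delay: A Limit on Profits Set by the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stronger signal ordinarily compensates for slower execution. We show that this fails for an investor who guards against model error. We add an execution delay of $d$ periods to the portfolio problem of Glasserman and Xu (2013), in which returns load on $n$ Gaussian autoregressive factors, trading costs are quadratic, and model error is measured by discounted relative entropy. We solve the delayed problem explicitly in terms of the undelayed value function. Starting from zero positions and factors, and for $d\ge1$, we find an entropy budget that eliminates all expected profit regardless of loadings, costs, and the number of assets. No smaller budget does so in every market with the same factors. We then maximize this budget over all stable factor dynamics and discount rates. The supremum is infinite if $d<n$, and it equals $\frac12\log\binom{2n}{n}$ per period if $d=n$. For all $d\ge n$ it lies between $\frac12\log[(d+n)!\,(d-n)!/(d!)^2]$ and $1+O(\log(n+1)/n)$ times this quantity. The upper bounds rest on new determinant inequalities for controllability Gramians with any number of inputs.

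*Subject classifications:* portfolio optimization; robustness; execution delay; relative entropy; controllability Gramians.

## 1. Introduction

Time passes between the observation of a signal and the trade based on it. In a linear-quadratic portfolio model such as that of Gârleanu and Pedersen (2013), the signal decays during this interval, and the investor's value falls. But the value is also proportional to the square of the factor loadings, so a sufficiently strong signal makes up for the loss.

Glasserman and Xu (2013) make that model robust by introducing an adversary who changes the law of the noise, subject to a relative entropy penalty or constraint. Their adversary can steer the factors themselves. This suggests that delay has a second effect: it gives the adversary time to undo each factor shock before any trade based on the shock takes place. The entropy needed to do this does not depend on the strength of the signal. We therefore ask how much a robust investor can earn with a given delay, and whether any market offers a way around the resulting limit.

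We obtain three results for the Gaussian model with $n$ factors and a delay of $d$ periods. The last two concern an investor who starts with zero positions and zero factors.

1. The delayed problem has an explicit saddlepoint. Its value is given by a ratio of determinants built from the undelayed value function and the forecast error covariances of the factors (Theorem 1).
2. For $d\ge1$, the value per period is at most $\theta\kappa_d$. Here $\theta$ is the penalty parameter, and $\kappa_d$ depends only on the factor dynamics and the discount rate. An entropy budget of $\kappa_d$ per period eliminates all expected profit. Both statements are sharp over loadings (Theorem 2).
3. Once $d\ge n$, the number $\kappa_d$ is bounded in terms of $n$ and $d$ alone, and no such bound exists for $d<n$. We find the best bound exactly at $d=n$. For all larger $d$ we find it to within a relative error $O(\log(n+1)/n)$. It is approximately $n^2/(2d)$ when $n$ and $d/n$ are large (Theorem 3).

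The closest work on delay concerns exponential utility with one asset and no trading costs. Dolinsky and Zuk (2023) and Dolinsky (2025) solve that problem for general Gaussian prices, through a banded matrix decomposition and through integral equations, respectively. Dolinsky (2026) obtains an explicit long-run rate for an Ornstein–Uhlenbeck price. We recover the expression for his rate as the continuous-time limit of $\kappa_d$ with $n=1$. Moallemi and Sağlam (2013) quantify the cost of latency in order execution, and Smerlak (2026) values signals under trading costs, both without model uncertainty.

Our notion of robustness is that of Petersen et al. (2000) and Hansen and Sargent (2007). Reducing a delayed game to an undelayed one through a worst-case prediction is an established idea in $H^\infty$ control; see Tadmor (2000) and Kojima and Ishijima (2006). The role of the least entropy that removes predictability is familiar from Frittelli (2000), and Aboussalah (2026) relates it to a threshold for trading. The main contribution here is to determine how large that entropy can be.

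With a single source of noise, this question is related to the inequality $|f(0)|^2\le K\int_0^1|f|^2$ for sums of $n$ nondecaying exponentials. Kós (2008) proved it with $K=4n^2$, and Denisov with $K=\pi^2n^2/4$. Erdélyi (2017) reports Denisov's bound and suggests that $(1+o(1))n^2$ is correct; see also Zhang (2026). A factor model has up to $n$ sources of noise, and we need a determinant or a trace. A scalar inequality controls only the largest eigenvalue of the matrix involved. Applied directly, it gives order $n^3$ even with the best constant. We obtain $(1+o(1))n^2$ for the full trace (Corollary 2).

Section 2 formulates the problem, and §3 solves it. Section 4 derives the limit on profits, and §5 bounds it over all factor models. Section 6 gives examples, and §7 concludes. Most proofs appear in the appendices.

## 2. Problem Formulation

### 2.1. Dynamics and Objective

Price changes and factors follow
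$$r_{t+1}=\mu+Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1},\qquad f_t\in\mathbb R^n .$$
The number of assets is arbitrary, and $C$ has spectral radius less than one. Under the nominal model, the $u_t\sim N(0,\Sigma_u)$ and $v_t\sim N(0,\Sigma_v)$ are all independent, with $\Sigma_u,\Sigma_v>0$. Matrix inequalities refer to the positive semidefinite order. Let $\mathcal F_t$ be generated by the noise up to time $t$, with $\mathcal F_t$ trivial for $t\le0$.

Fix an integer $d\ge0$. The position $x_t$ must be $\mathcal F_{t-d}$-measurable. The initial state $s=(x_{-1},\dots,x_{d-1},f_0)$ lists the current position, the pending orders, and the factors. We call $s=0$ a *flat start*.

Fix $\beta\in(0,1)$, $\gamma\ge0$, and $\Lambda>0$, and write $\Delta x_t=x_t-x_{t-1}$. If the noise has law $Q$, the investor's objective is
$$\Pi(x,Q)=E_Q\sum_{t\ge0}\beta^t\Big(x_t^\top(Bf_t+u_{t+1})-\frac\gamma2x_t^\top\Sigma_ux_t-\frac12\Delta x_t^\top\Lambda\Delta x_t\Big).$$

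### 2.2. Robust Formulation

Let $H_t$ be the relative entropy of the conditional $Q$-law of $(u_t,v_t)$, given $\mathcal F_{t-1}$, with respect to the nominal law. Set
$$R(Q)=\sum_{t\ge1}\beta^tE_QH_t .$$
The adversary may choose any $Q$ with $R(Q)<\infty$. The investor may choose any policy for which, for some constant $c$ and on every path,
$$\sum_t\beta^t|x_t|^2\le c\Big(1+\sum_t\beta^t(|u_t|^2+|v_t|^2)\Big).$$
The right side has finite $Q$-expectation, by the inequality $E_QZ\le H+\log Ee^Z$ applied in each period to a small multiple of $|u_t|^2+|v_t|^2$. Thus $\Pi$ is well defined. Neither player is restricted to linear or Markovian strategies.

The penalty problem, with parameter $\theta>0$, is
$$\sup_x\inf_Q J(x,Q),\qquad J(x,Q)=\Pi(x,Q)+\theta R(Q).\tag{1}$$
The constrained problem, with a budget of $\eta$ per period, has value
$$G(\eta)=\sup_x\ \inf\{\Pi(x,Q):R(Q)\le\beta\eta/(1-\beta)\}.\tag{2}$$
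For $d=0$, these are the objectives of Glasserman and Xu (2013).

Throughout, we write
$$D=\sqrt\beta\,C,\qquad W_t=\sum_{j=0}^{t-1}D^j\Sigma_v(D^j)^\top .$$
Apart from discounting, $W_t$ is the covariance of the $t$-step forecast error of the factors. It is also a controllability Gramian for the adversary.

## 3. Solution of the Delayed Problem

### 3.1. A Deterministic Game

Put $\gamma_\theta=\gamma+1/(\theta\beta)$. For deterministic sequences that are square-summable with weights $\beta^t$, define
$$\Gamma(x,v)=\sum_{t\ge0}\beta^t\Big(x_t^\top Bf_t-\frac{\gamma_\theta}2x_t^\top\Sigma_ux_t-\frac12\Delta x_t^\top\Lambda\Delta x_t\Big)+\frac\theta2\sum_{t\ge1}\beta^tv_t^\top\Sigma_v^{-1}v_t .$$
Given $s$, the investor chooses $(x_t)_{t\ge d}$ and the adversary chooses $(v_t)_{t\ge1}$. The function $\Gamma$ is continuous and quadratic, strongly concave in $x$, and strongly convex in $v$. By the Lax–Milgram theorem, its first-order conditions have a unique solution, which is a saddlepoint and is linear in $s$.

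Let $V_d(s)$ be the value of this game, and write
$$V_0(x_{-1},f_0)=x_{-1}^\top A_{xx}x_{-1}+x_{-1}^\top A_{xf}f_0+f_0^\top A_{ff}f_0,\qquad P=\frac2\theta A_{ff}.$$
The investor can always hold nothing, so $P\ge0$.

**Proposition 1.** *If all initial positions and orders are zero, then $V_d(s)=\frac\theta2f_0^\top P_df_0$, where*
$$P_d=(D^d)^\top P(I+W_dP)^{-1}D^d .$$
*Moreover,*
$$h_d:=\frac12\log\det(I+\Sigma_vP_d)=\frac12\log\frac{\det(I+PW_{d+1})}{\det(I+PW_d)}.\tag{3}$$

*Proof.* The game from period $d$ onward is worth $\beta^dV_0(0,f_d)$. Hence
$$V_d(s)=\frac\theta2\min_{v_1,\dots,v_d}\Big\{\sum_{t=1}^d\beta^tv_t^\top\Sigma_v^{-1}v_t+\beta^df_d^\top Pf_d\Big\},$$
where $\beta^{d/2}f_d=D^df_0+\sum_{t=1}^dD^{d-t}\beta^{t/2}v_t$. This least squares problem gives $P_d$. Equation (3) follows from $\det(I+XY)=\det(I+YX)$ and $W_{d+1}-W_d=D^d\Sigma_v(D^d)^\top$. ∎

### 3.2. Saddlepoint and Optimal Controls

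**Theorem 1.** *For every $d\ge0$ and initial state $s$, problem (1) has a saddlepoint $(x^*,Q^*)$, with $x^*$ affine in the factor shocks and $Q^*$ Gaussian. The value is*
$$V_d(s)+\frac{\beta}{1-\beta}\,\theta h_d .$$

We call $\theta h_d$ the *value per period*. Taking $d=0$ shows that $A_{xx}$, $A_{xf}$, and $A_{ff}$ are the coefficients of the undelayed robust value function, which Glasserman and Xu compute from Riccati-type equations. By (3), no further equation needs to be solved for any delay.

**Corollary 1.** *For $d\ge1$, the order placed at time $t$ is*
$$x^*_{t+d}=(I+2\Lambda^{-1}A_{xx})x^*_{t+d-1}+\Lambda^{-1}A_{xf}\hat f_t,$$
*where*
$$\hat f_t=(I+W_dP)^{-1}\Big(C^df_t-\frac1\theta\sum_{j=1}^{d-1}C^{d-j}W_jB^\top x^*_{t+j}-\frac1\theta W_dA_{xf}^\top x^*_{t+d-1}\Big).\tag{4}$$

The investor thus applies the undelayed rule to a pessimistic forecast $\hat f_t$. This forecast shrinks the nominal forecast $C^df_t$ and moves against the pending orders. For $d=1$, (4) is the adversary's conditional mean in equation (28) of Glasserman and Xu.

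## 4. Comparison with the Nonrobust Case

Replace $B$ by $bB$. From a flat start, the nonrobust value is multiplied by $b^2$, as one sees by scaling the positions. The robust value behaves differently. For $d\ge1$, define
$$\kappa_d=\frac12\log\frac{\det W_{d+1}}{\det W_d}.\tag{5}$$

**Theorem 2.** *Let $d\ge1$ and assume a flat start.*

(i) *There is a law $Q^\circ$ with $R(Q^\circ)=\beta\kappa_d/(1-\beta)$ under which $E[r_{t+1}-\mu\mid\mathcal F_{t-d}]=0$ for all $t\ge0$ and all $B$. Consequently $h_d\le\kappa_d$, and $G(\eta)=0$ for all $\eta\ge\kappa_d$.*

(ii) *Let $B=bB_0$, where $B_0$ has full column rank, and fix the other parameters. Then $h_d\to\kappa_d$ as $b\to\infty$. For each $\eta<\kappa_d$, we have $G(\eta)>0$ when $b$ is sufficiently large.*

If we set $\beta=1$ in (5), $\kappa_d$ is the mutual information between the first shock $v_1$ and the factor vector $f_{d+1}$. The robust investor therefore earns at most $\theta$ times the information that survives the delay.

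**Remark 1.** The law $Q^\circ$ removes all expected gross profit. The conclusion $G(\eta)=0$ therefore holds for any nonnegative trading costs that vanish when nothing is held or traded. It also holds when $u_t$ and $v_t$ are jointly Gaussian and correlated, as they are when factors are built from past returns. Appendix B covers this case.

## 5. Dependence on the Number of Factors

### 5.1. The Largest Possible Budget

Theorem 2 leaves open whether suitable factor dynamics can make $\kappa_d$ arbitrarily large. Let $\kappa^*(n,d)$ be the supremum of $\kappa_d$ over all $\beta\in(0,1)$, all stable $n\times n$ matrices $C$, and all $\Sigma_v>0$. By Theorem 2, $\theta\kappa^*(n,d)$ is the supremum of the value per period over all markets with $n$ factors. Define
$$\ell(n,d)=\frac12\log\frac{(d+n)!\,(d-n)!}{(d!)^2},\qquad \varphi(p)=\frac{(1+p)\log(1+p)+(1-p)\log(1-p)}2 .$$

**Theorem 3.** *Let $n\ge1$.*

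(i) *If $1\le d<n$, then $\kappa^*(n,d)=\infty$.*

(ii) *If $d=n$, then $\kappa^*(n,n)=\ell(n,n)=\frac12\log\binom{2n}n$.*

(iii) *If $d>n$, then*
$$\ell(n,d)\le\kappa^*(n,d)\le d\,\varphi\Big(\frac{n+1}d\Big)+\frac{(n+1)(1+\log d)}{d+n+1}.$$

(iv) *There is an absolute constant $c$ such that, for all $d\ge n$,*
$$\ell(n,d)\le\kappa^*(n,d)\le\Big(1+c\,\frac{\log(n+1)}n\Big)\ell(n,d).$$

*The lower bounds are approached by diagonal matrices $C$ with entries in $(0,1)$.*

The transition at $d=n$ reflects the number of steps needed to control an $n$-dimensional system through one input. It is related to Pták's (1962) theorem that the $n$th power of a stable $n\times n$ contraction is a strict contraction.

The lower bounds come from slowly decaying factors with nearly perfectly correlated shocks. Part (iv) says that no other structure does appreciably better when $n$ is large. This includes oscillating factors and multiple sources of noise.

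### 5.2. A Four-Determinant Inequality

We prove the upper bound in (iii) by adding one factor at a time. The basic step is the following matrix inequality. For Hermitian $M>0$, write $|e|_M=(e^*M^{-1}e)^{1/2}$.

**Lemma 1.** *Let $M>0$ and $E,F\ge0$ be Hermitian, and put*
$$\rho^2=\frac{\det M\,\det(M+E+F)}{\det(M+E)\,\det(M+F)},\qquad\rho>0 .$$
*Then $\rho\le1$, and for every vector $e$,*
$$\rho\,\big(|e|_M+|e|_{M+E+F}\big)\le|e|_{M+E}+|e|_{M+F}.$$

The statement $\rho\le1$ is the classical submodularity of $\log\det$. The second statement links successive delays to successive numbers of factors, as follows. A superscript $[k]$ denotes the leading $k\times k$ block.

**Lemma 2.** *Let $D$ be a complex, invertible, lower triangular $n\times n$ matrix whose diagonal entries have modulus at most one. Suppose $G_{t+1}=DG_tD^*+\Sigma$, with $\Sigma\ge0$ and $G_1\ge G_0>0$. Put*
$$g(0,t)=0,\qquad g(k,t)=\frac12\log\frac{\det G_{t+1}^{[k]}}{\det G_t^{[k]}}\quad(1\le k\le n).$$
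*Then $g(k,t)$ is nonincreasing in $t$, and for $1\le k\le n$ and $t\ge0$,*
$$e^{g(k,t+1)-g(k-1,t)}+e^{g(k-1,t+1)-g(k,t)}\le2.\tag{6}$$

Inequality (6) does not give a sharp induction directly, because its two terms move in opposite directions in $k$. In Appendix C we instead average it along a random path from $k=0$ to $k=n+1$. Part (ii) uses a separate argument, based on Hölder's inequality for matrix polynomials.

### 5.3. Continuous Time

**Corollary 2.** *Let $A$ be a real $n\times n$ matrix whose eigenvalues have nonpositive real parts, and let $\Sigma\ge0$. Suppose that $\mathcal W(t)=\int_0^te^{As}\Sigma e^{A^\top s}ds>0$ for $t>0$. Then, with $c$ as in Theorem 3,*
$$\frac{d}{dt}\log\det\mathcal W(t)=\operatorname{tr}\big(\mathcal W(t)^{-1}e^{At}\Sigma e^{A^\top t}\big)\le\frac{n^2+cn\log(n+1)}t .$$
*For a chain of $n$ integrators driven by one input, the left side equals $n^2/t$.*

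*Proof.* By continuity, Theorem 3(iv) also holds when $D$ has spectral radius one. Apply it with $D=e^{At/d}$ and $\Sigma_v=\mathcal W(t/d)$, so that $W_j=\mathcal W(jt/d)$. Let $d\to\infty$, and use $2d\,\ell(n,d)\to n^2$. For the chain, $\det\mathcal W(t)$ is a constant multiple of $t^{1+3+\dots+(2n-1)}=t^{n^2}$. ∎

## 6. Examples

**One factor.** With $\lambda=\sqrt\beta\,C$,
$$\kappa_d=\frac12\log\frac{1-\lambda^{2d+2}}{1-\lambda^{2d}}\le\frac12\log\Big(1+\frac1d\Big).$$
Take periods of length $\delta$, and set $\lambda=e^{-a\delta}$ and $d=H/\delta$. Then $\kappa_d/\delta\to a/(e^{2aH}-1)$ as $\delta\to0$. This is the long-run rate that Dolinsky (2026) finds for a centered Ornstein–Uhlenbeck price with mean-reversion speed $a$ and delay $H$.

**Independent and correlated factors.** If $C$ and $\Sigma_v$ are both diagonal, the one-factor terms add, so $\kappa_d\le\frac n2\log(1+1/d)$. Correlating the shocks can raise the limit from about $n/(2d)$ to about $n^2/(2d)$. The adversary must then cancel $n$ differently decaying effects through what is nearly a single input. For $n=100$ and $d=1000$, independent factors give $\kappa_d<0.05$, whereas Theorem 3(iii) gives $5.00<\kappa^*(n,d)<5.84$.

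The limit is informative when the signal is strong or the delay is long. For weak signals with a short delay, $h_d$ can lie far below $\kappa_d$, and (3) is the relevant formula.

## 7. Concluding Remarks

We have solved the robust portfolio problem with execution delay and shown that delay limits robust profits in a way that signal strength cannot offset. Once the delay reaches the number of factors, the limit is uniform over all Gaussian factor models.

We have identified this uniform limit exactly only when $d=n$ or $n=1$. In the remaining cases with $d>n$, our upper and lower bounds agree asymptotically as $n\to\infty$, uniformly in $d$. We conjecture that $\kappa^*(n,d)=\ell(n,d)$ for all $d\ge n$, but we have not proved this.

## Appendix A. Proofs for Section 3

Write $\Sigma=\Sigma_v$ and $S=(\Sigma^{-1}+P_d)^{-1}$. Norms of sequences carry the weights $\beta^t$.

### Proof of Theorem 1

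**Step 1: Responses to shocks.** Let $(x^s,v^s)$ be the saddlepoint of $\Gamma$ from state $s$. Let $q$ be the quadratic form obtained from $\Gamma$ by setting $x_{-1}=0$ and $f_0=0$. The first-order conditions give
$$\Gamma(x^s+y,v^s+w)=V_d(s)+q(y,w)\quad\text{if }y_t=0\text{ for }t<d.\tag{7}$$

Let $(X_te,Y_te)_t$ be the saddlepoint with zero initial positions and orders and with $f_0=e$. Set $Y_0=I$, and set $X_t=0$ and $Y_t=0$ for $t<0$. Thus $X_t=0$ for $t<d$. For $k\ge1$, let $z_k(e)=(X_{t-k}e,Y_{t-k}e)_t$. By Proposition 1,
$$q(z_k(e))=\tfrac\theta2\beta^ke^\top S^{-1}e.\tag{8}$$
The first-order conditions also give the following property.

(O) The path $z_k(e)$ is $q$-orthogonal to every $(y,w)$ with $y_t=0$ for $t<k+d$ and $w_t=0$ for $t\le k$.

In particular, $z_k(e)$ and $z_l(e')$ are $q$-orthogonal when $k\ne l$.

**Step 2: The policy.** Given $w$, define $e_1,e_2,\dots$ recursively by $w_t=\sum_{k\le t}Y_{t-k}e_k$. Put $(Kw)_t=\sum_{k\le t-d}X_{t-k}e_k$. We claim that $K$ is bounded and that
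$$q(Kw,w)\ge\frac\theta2\sum_{k\ge1}\beta^ke_k^\top S^{-1}e_k.\tag{9}$$

Let $(y^T,w^T)=\sum_{k\le T}z_k(e_k)$. The sequence $w-w^T$ vanishes up to time $T$, and $q(0,\cdot)\ge0$. By (8) and (O), for some constants $c_1,c_2>0$,
$$\frac\theta2\sum_{k\le T}\beta^ke_k^\top S^{-1}e_k=q(y^T,w^T)\le q(y^T,w)\le c_1\|w\|^2-c_2\|y^T\|^2 .$$
Hence $\|y^T\|^2\le(c_1/c_2)\|w\|^2$. Since $y^T\to Kw$ coordinatewise, the convergence is also weak, and $K$ is bounded. The function $q(\cdot,w)$ is concave and continuous, hence weakly upper semicontinuous. This proves (9).

Define $x^*=x^s+K(v-v^s)$. This policy respects the delay and is admissible.

**Step 3: The investor's guarantee.** Fix an admissible $Q$. Let $m_t=E_Q[u_t\mid\mathcal F_{t-1}]$, let $\varepsilon_t=v_t-E_Q[v_t\mid\mathcal F_{t-1}]$, and let $S_t=E_Q\varepsilon_t\varepsilon_t^\top$.

The nominal law is a product, so $H_t$ is at least the sum of the two marginal relative entropies. The maximum entropy property of the Gaussian and the concavity of $\log\det$ then give
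$$2E_QH_t\ge E_Q\big[m_t^\top\Sigma_u^{-1}m_t+v_t^\top\Sigma^{-1}v_t\big]-n-\log\det(\Sigma^{-1}S_t).\tag{10}$$
Also,
$$x_t^\top m_{t+1}+\frac{\theta\beta}2m_{t+1}^\top\Sigma_u^{-1}m_{t+1}\ge-\frac{x_t^\top\Sigma_ux_t}{2\theta\beta}.$$
Therefore
$$J(x^*,Q)\ge E_Q\Gamma(x^*,v)-\frac\theta2\sum_{t\ge1}\beta^t\big[n+\log\det(\Sigma^{-1}S_t)\big].$$

Decompose $w=v-v^s$ into its mean and the martingale increments $w^{(k)}=E_Q[w\mid\mathcal F_k]-E_Q[w\mid\mathcal F_{k-1}]$. The series converges in mean square. Cross terms in the bounded quadratic form $q(Kw,w)$ have zero expectation.

The sequence $w^{(k)}$ vanishes before time $k$ and equals $\varepsilon_k$ at time $k$. Applying (9) to the mean and to each increment, and using (7), we get
$$J(x^*,Q)\ge V_d(s)+\frac\theta2\sum_{k\ge1}\beta^k\big[\operatorname{tr}(S^{-1}S_k)-n-\log\det(\Sigma^{-1}S_k)\big].$$
Each bracket is minimized at $S_k=S$, where it equals $2h_d$. Hence $J(x^*,Q)\ge V_d(s)+\beta\theta h_d/(1-\beta)$.

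**Step 4: The adversary's guarantee.** Define $Q^*$ as follows. Given the past, $e_t\sim N(0,S)$ and $u_t\sim N(-\Sigma_ux^*_{t-1}/(\theta\beta),\Sigma_u)$ are independent, and $v_t=v_t^s+\sum_{k\le t}Y_{t-k}e_k$.

Then $(x^*-x^s,v-v^s)=\sum_kz_k(e_k)$ converges in mean square. Equality holds in (10), and $R(Q^*)<\infty$. For any admissible policy $x=x^*+y$,
$$J(x,Q^*)=E\,\Gamma(x,v)+\frac1{2\theta\beta}E\sum_{t\ge0}\beta^ty_t^\top\Sigma_uy_t-\frac\theta2\sum_{t\ge1}\beta^t\big[n+\log\det(\Sigma^{-1}S)\big].$$

Expand $\Gamma(x,v)$ by (7), and consider the cross term between $z_k(e_k)$ and $(y,0)$. The part of $y$ at times $t\ge k+d$ contributes zero, by (O). The earlier part is $\mathcal F_{k-1}$-measurable, so its contribution has mean zero. Using (8), we obtain
$$J(x,Q^*)=V_d(s)+\frac{\beta\theta h_d}{1-\beta}+E\Big[q(y,0)+\frac1{2\theta\beta}\sum_t\beta^ty_t^\top\Sigma_uy_t\Big].$$
The last expectation is nonpositive because $\gamma_\theta\ge1/(\theta\beta)$. Together with Step 3, this proves the theorem. ∎

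### Proof of Corollary 1

The path $(x^s,v^s)+\sum_{k\le t}z_k(e_k)$ agrees with the realized shocks up to time $t$ and with $x^*$ up to time $t+d$. By (O), its continuation satisfies the first-order conditions of the deterministic game started from the state at time $t$.

In that game, the shocks $v_{t+1},\dots,v_{t+d}$ minimize
$$\sum_{j=1}^{d-1}\beta^j(x^*_{t+j})^\top Bf_{t+j}+\frac\theta2\sum_{j=1}^d\beta^jv_{t+j}^\top\Sigma^{-1}v_{t+j}+\beta^dV_0(x^*_{t+d-1},f_{t+d}).$$
Write $\hat f_t$ for the minimizing value of $f_{t+d}$. The first-order conditions are
$$v_{t+j}=-\frac{\Sigma}\theta\Big[\sum_{i=j}^{d-1}(\beta C^\top)^{i-j}B^\top x^*_{t+i}+(\beta C^\top)^{d-j}\big(A_{xf}^\top x^*_{t+d-1}+\theta P\hat f_t\big)\Big].$$
Substituting them into $\hat f_t=C^df_t+\sum_jC^{d-j}v_{t+j}$ gives (4).

From time $t+d$ onward, the path solves the undelayed game. In that game the envelope theorem gives $\Lambda\Delta x_0=\partial V_0/\partial x_{-1}$, which is the stated rule. ∎

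## Appendix B. Proof of Theorem 2

(i) Set $Y_0^\circ=I$ and
$$Y_j^\circ=-\beta^{-j/2}\Sigma_v(D^{d-j})^\top W_d^{-1}D^d\quad(1\le j\le d),$$
with $Y_j^\circ=0$ for $j>d$. Direct multiplication gives
$$\sum_{j=0}^dC^{d-j}Y^\circ_j=0,\qquad\sum_{j=1}^d\beta^j(Y_j^\circ)^\top\Sigma_v^{-1}Y_j^\circ=(D^d)^\top W_d^{-1}D^d=:P^\circ .$$

Under $Q^\circ$, let the $e_t$ be i.i.d. $N(0,(\Sigma_v^{-1}+P^\circ)^{-1})$, and put $v_t=\sum_{k=1}^tY_{t-k}^\circ e_k$. Keep the nominal conditional law of $u_t$ given $v_t$.

By the first identity, $f_t$ is a linear combination of $e_{t-d+1},\dots,e_t$. Likewise, $v_{t+1}$ is a linear combination of $e_{t-d+1},\dots,e_{t+1}$. Both therefore have conditional mean zero given $\mathcal F_{t-d}$. So does $u_{t+1}$, even if it is nominally correlated with $v_{t+1}$. It follows that $\Pi(x,Q^\circ)\le0$ for every policy.

By the second identity,
$$\sum_t\beta^tE\,v_t^\top\Sigma_v^{-1}v_t=\frac{n\beta}{1-\beta}.$$
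The formula for Gaussian relative entropy now gives
$$R(Q^\circ)=\frac\beta{1-\beta}\cdot\frac12\log\det(I+\Sigma_vP^\circ)=\frac{\beta\kappa_d}{1-\beta}.$$
Theorem 1 implies $h_d\le\kappa_d$. The policy $x=0$ earns zero, so $G(\eta)=0$ for $\eta\ge\kappa_d$.

(ii) In the undelayed deterministic game with $x_{-1}=0$, the investor can take $x_0=aBf_0$ and hold nothing afterward. This secures at least $(a-c_0a^2)|Bf_0|^2$, where $c_0=\frac12\|\gamma_\theta\Sigma_u+(1+\beta)\Lambda\|$. Thus $A_{ff}\ge B^\top B/(4c_0)$, and $P^{-1}\to0$ as $b\to\infty$. By (3), $h_d\to\kappa_d$.

Finally, every $Q$ that is feasible in (2) satisfies $\Pi(x^*,Q)\ge\beta\theta(h_d-\eta)/(1-\beta)$. This is positive for large $b$. ∎

## Appendix C. Proofs for Section 5

### Proof of Lemma 1

After a congruence and a scaling, we may assume that $M+E+F=I$ and $|e|=1$. Write $E=U_1U_1^*$ and $F=U_2U_2^*$, and put
$$L_i=(I-U_i^*U_i)^{-1/2},\qquad p_i=L_iU_i^*e,\qquad\alpha=L_1U_1^*U_2L_2 .$$
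The matrix $\alpha$ is a partial correlation, as in the multivariate Levinson recursion (Whittle 1963). Since $M>0$, we have $a:=\|\alpha\|<1$. Schur complements and the Woodbury identity give
$$\rho^2=\det(I-\alpha\alpha^*)\le1-a^2,\qquad|e|^2_{M+F}=1+|p_1|^2,\qquad|e|^2_{M+E}=1+|p_2|^2,$$
and
$$|e|_M^2=1+\begin{pmatrix}p_1\\p_2\end{pmatrix}^*\begin{pmatrix}I&-\alpha\\-\alpha^*&I\end{pmatrix}^{-1}\begin{pmatrix}p_1\\p_2\end{pmatrix}\le1+\frac{|p_1|^2+|p_2|^2+2a|p_1||p_2|}{1-a^2}.$$
The last inequality follows by expanding the inverse in a Neumann series.

Put $m^2=(1+|p_1|^2)(1+|p_2|^2)$ and $\tau=|p_1||p_2|-a$. The last display says that $(1-a^2)|e|_M^2\le m^2-\tau^2$. Hence
$$\begin{aligned}\rho^2(|e|_M+1)^2&\le\Big(\sqrt{m^2-\tau^2}+\sqrt{1-a^2}\Big)^2\\&=2+|p_1|^2+|p_2|^2+2\Big(a\tau+\sqrt{1-a^2}\sqrt{m^2-\tau^2}\Big).\end{aligned}$$
By the Cauchy–Schwarz inequality, the final parenthesis is at most $m$. The right side is therefore at most $(|e|_{M+E}+|e|_{M+F})^2$. ∎

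### Proof of Lemma 2

The leading blocks satisfy the same hypotheses, so it suffices to treat $k=n$. Note that $G_{t+1}-G_t=D^t(G_1-G_0)(D^t)^*\ge0$. Apply Lemma 1 with
$$M=DG_tD^*,\qquad E=\Sigma,\qquad F=D(G_{t+1}-G_t)D^* .$$
Then $M+E=G_{t+1}$, $M+F=DG_{t+1}D^*$, and $M+E+F=G_{t+2}$. Thus $\rho=e^{g(n,t+1)-g(n,t)}$, and $\rho\le1$ gives the monotonicity.

Let $e$ be the last coordinate vector, so that $De=\lambda e$ with $0<|\lambda|\le1$. Put
$$y_t=|e|_{G_t}=\big(\det G_t^{[n-1]}/\det G_t\big)^{1/2}.$$
Lemma 1, multiplied by $|\lambda|$, gives
$$\rho\,(y_t+|\lambda|y_{t+2})\le(1+|\lambda|)y_{t+1}.$$
We also have $\rho y_{t+2}\le y_{t+1}$. Adding $1-|\lambda|$ times this inequality gives $\rho(y_t+y_{t+2})\le2y_{t+1}$. Since $y_t/y_{t+1}=e^{g(n,t)-g(n-1,t)}$, this is (6). ∎

### Proof of Theorem 3

As $\beta$ and $C$ vary, $D$ ranges over all real matrices with spectral radius less than one.

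**Part (i) and the lower bounds.** Take $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i\in(0,1)$, and take $\Sigma_v=\mathbf 1\mathbf 1^\top+\epsilon I$. At $\epsilon=0$, $W_t$ is the Gram matrix of the sequences $(\lambda_i^j)_{0\le j<t}$, and it has rank $\min(t,n)$. For $t\le n$, $\det W_t$ is therefore of exact order $\epsilon^{n-t}$ as $\epsilon\to0$. This proves (i).

For $d\ge n$, let $\epsilon\to0$. The ratio $\det W_{d+1}/\det W_d$ then depends only on the span of the sequences. Pass to divided differences in $\lambda$, and let all $\lambda_i\to1$. The span tends to the polynomials in $j$ of degree less than $n$.

The monic orthogonal polynomial of degree $i$ on $\{0,\dots,t-1\}$ has squared norm $c_i\,(t+i)!/(t-i-1)!$, with $c_i$ independent of $t$ (Szegő 1975, §2.8). The ratio therefore tends to
$$\prod_{i=0}^{n-1}\frac{d+1+i}{d-i}=e^{2\ell(n,d)}.$$

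For the upper bounds, we use a complex unitary change of basis to make $D$ lower triangular, with diagonal entries $\lambda_1,\dots,\lambda_n$. By continuity, we may assume that $D$ is invertible. We write $\Sigma$ for the transformed covariance.

**Part (ii).** We construct a polynomial with one factor for each eigenvalue, as in the scalar argument of Kós (2008). Here the factors are matrices, and they need not commute.

Write $\Sigma=LL^*$ with $L$ square. For a $\mathbb C^n$-valued polynomial $p(z)=\sum_jp_jz^j$, let $\pi(p)=\sum_jD^jLp_j$. Then $\pi(zp)=D\pi(p)$. Put $\sigma=\binom{2n}n^{-1/(2n)}$. We choose rank-one orthogonal projections $\Omega_k$ and factors
$$T_k(z)=z(I-\Omega_k)+\sigma(z-\lambda_k)\Omega_k$$
so that the first $k$ coordinates of $\pi(T_1\cdots T_kp)$ vanish for every $p$.

Suppose this has been done for $k-1$. Let $\psi(p)$ be the $k$th coordinate of $\pi(T_1\cdots T_{k-1}p)$. Triangularity gives $\psi(zp)=\lambda_k\psi(p)$. Hence $\psi(p)=\omega^*p(\lambda_k)$ for some vector $\omega$. Any $\Omega_k$ whose range contains $\omega$ completes the step.

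Write $T_1\cdots T_n=\sum_{j=0}^nZ_jz^j$. Then $|\det Z_n|^2=\sigma^{2n}$ and $\sum_jD^jLZ_j=0$. If $\sum_{j<n}D^jLp_j=y$, then $\sum_{j<n}|p_j|^2\ge y^*W_n^{-1}y$. Consequently,
$$\sum_{j=0}^nZ_j^*Z_j\ge Z_n^*\big(I+L^*(D^n)^*W_n^{-1}D^nL\big)Z_n .$$
Taking determinants gives
$$\det\sum_jZ_j^*Z_j\ge\sigma^{2n}\frac{\det W_{n+1}}{\det W_n}.\tag{11}$$

On $|z|=1$, the singular values of $T_k$ are $\sigma|z-\lambda_k|$ and $n-1$ ones. Let $\int$ denote the average over the circle, and let $\|\cdot\|_r$ be the Schatten norm. Since
$$\int|z-\lambda_k|^{2n}=\sum_j\binom nj^2|\lambda_k|^{2j}\le\binom{2n}n,$$
we have $\int\|T_k\|_{2n}^{2n}\le n$. Parseval's identity and Hölder's inequality, first for Schatten norms and then for the integral, give
$$\operatorname{tr}\sum_jZ_j^*Z_j=\int\|T_1\cdots T_n\|_2^2\le\prod_{k=1}^n\Big(\int\|T_k\|_{2n}^{2n}\Big)^{1/n}\le n .$$
By the arithmetic–geometric mean inequality, the left side of (11) is at most one. Hence $\det W_{n+1}/\det W_n\le\binom{2n}n$.

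**Part (iii).** Apply Lemma 2 to $G_t=(1-\epsilon)W_t+\epsilon W_\infty$, with $0<\epsilon<1$. As $\epsilon\to0$, $g(n,t)\to\kappa_t$ for $t\ge1$. In particular, $\kappa_t$ is nonincreasing.

Put $N=n+1$, and extend $g$ by $g(-1,t)=0$ and $g(N,t)=g(n,t)$. Then (6) holds for $0\le k\le N$; the case $k=N$ is the monotonicity in $t$. For these $k$, define
$$\begin{aligned}m(k,t)&=\tfrac12[g(k-1,t)+g(k,t)],\\a(k,t)&=m(k,t+1)-m(k,t),\\b(k,t)&=\tfrac12\sum_{t'\in\{t,t+1\}}[g(k,t')-g(k-1,t')].\end{aligned}$$
The two exponents in (6) are $a+b$ and $a-b$, so (6) says that $a+\log\cosh b\le0$. The convex conjugate of $\log\cosh$ is $\varphi$. Hence
$$a(k,t)+p\,b(k,t)\le\varphi(p)\qquad(0\le p\le1).\tag{12}$$

Let $(\xi_1,\dots,\xi_d)$ be uniformly distributed over the zero-one sequences with exactly $N$ ones. Put $S_t=\xi_1+\dots+\xi_t$. Checking the cases $\xi_{t+1}=0$ and $\xi_{t+1}=1$ gives
$$\begin{aligned}m(S_{t+1},t+1)-m(S_t,t)={}&\tfrac12\big[a(S_t,t)+\xi_{t+1}b(S_t,t)\big]\\&+\tfrac12\big[a(S_{t+1},t)+\xi_{t+1}b(S_{t+1},t)\big].\end{aligned}$$

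Condition the first bracket on $S_t$ and the second on $S_{t+1}$. We have
$$E[\xi_{t+1}\mid S_t]=\frac{N-S_t}{d-t},\qquad E[\xi_{t+1}\mid S_{t+1}]=\frac{S_{t+1}}{t+1},$$
and $N-S_t$ has the same law as $S_{d-t}$. Now apply (12) and sum over $0\le t<d$. Since $m(0,0)=0$ and $m(N,d)=g(n,d)$, we obtain
$$g(n,d)\le\sum_{t=1}^dE\,\varphi(S_t/t).\tag{13}$$

Let $p=N/d$. If $p=1$, the right side of (13) is $d\varphi(1)$. Otherwise, $\varphi(x)-\varphi(p)-\varphi'(p)(x-p)$ is the relative entropy between Bernoulli laws with parameters $(1+x)/2$ and $(1+p)/2$. It is at most their $\chi^2$ divergence, which is $(x-p)^2/(1-p^2)$.

The variable $S_t/t$ has mean $p$ and variance at most $p(1-p)/t$. Thus
$$g(n,d)\le d\varphi(p)+\frac p{1+p}\sum_{t=1}^d\frac1t\le d\varphi(N/d)+\frac{N(1+\log d)}{d+N}.$$
Letting $\epsilon\to0$ proves (iii).

**Part (iv).** The case $d=n$ is (ii), so let $d\ge N$. All implied constants below are absolute. From
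$$2\ell(n,d)=\sum_{j=1}^n\log\frac{d+j}{d-j+1}$$
we get
$$\frac{n^2}{2d+1}\le\ell(n,d)\le\frac{n^2}{2(d-n)}.\tag{14}$$

Put $\chi(x)=\log\frac{d+x}{d-x}$. Then $2d\varphi(N/d)=\int_0^N\chi$, whereas
$$2\ell(n,d)\ge\sum_{j=0}^{n-1}\chi(j)\ge\int_0^{n-1}\chi .$$
The remaining integral $\int_{n-1}^{n+1}\chi$ is at most $8N/d$ if $d\ge2N$. It is at most $2\log(2d)+1$ if $d<2N$. In both cases it is $O(n\log N/d)$. If $d\le N^4$, the last term in (iii) is also $O(n\log N/d)$. By (14), this proves (iv) for $d\le N^4$.

For $d>N^4$, we aggregate periods. Put $j=N^2$ and $r=\lfloor(d+1)/(j+1)\rfloor$, so that $r\ge(d-j)/(j+1)$. The matrices $W_r,W_{2r},\dots$ are the Gramians of the model with transition matrix $D^r$ and covariance $W_r$. Since $\kappa_t$ is nonincreasing and $rj+r-1\le d$,
$$r\kappa_d\le\sum_{t=rj}^{rj+r-1}\kappa_t=\frac12\log\frac{\det W_{r(j+1)}}{\det W_{rj}}\le\kappa^*(n,j).$$
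The case already proved and (14) now give
$$\kappa_d\le\Big(1+O\Big(\frac{\log N}n\Big)\Big)\frac{n^2(j+1)}{2(j-n)(d-j)}\le\Big(1+O\Big(\frac{\log N}n\Big)\Big)\ell(n,d).\qquad∎$$
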